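\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{\sigma^\pi}

\allowdisplaybreaks

\begin{document}

\title[Linear dividend rates and model-free guarantees]{Linearly bounded dividend rates and model-free guarantees in de Finetti's control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


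\begin{abstract}
We ask which dividend strategies perform well when the law of the surplus is unknown. For spectrally negative L\'evy processes with nonnegative mean, we prove that a locally Lipschitz payout rule earns a fixed positive fraction of de Finetti's optimal value, in every model and from every initial capital, if and only if it lies between two positive multiples of the surplus. Paying at $q$ times the surplus, where $q$ is the discount rate, guarantees the fraction $1/6$. No strategy chosen without knowing the model can guarantee more than $1/2$, even if it learns from the path. When upward jumps are allowed, with a finite and nonnegative mean, every such payout rule has guarantee zero, but a linear strategy started after a fixed delay has a positive guarantee.
\end{abstract}

\maketitle

\section{Introduction and main results}

This paper gives a reason, within de Finetti's dividend problem itself, for paying dividends in proportion to the surplus. Such strategies were proposed by Avanzi and Wong \cite{AW} because they produce regular payments. Renaud and Simard \cite{RS} proved that, in a Brownian model, they are optimal above a suitable level once the dividend rate is required to be linearly bounded. In that result, linearity comes from the constraint. Here, we impose no such constraint. We ask instead that one strategy be within a constant factor of the unconstrained optimum in all L\'evy risk models at once. For strategies whose rate is a regular function of the current surplus, this requirement turns out to be equivalent to a two-sided linear bound.

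\subsection{Model and problem formulation}

Let $X=\{X_t, t\geq 0\}$ be a L\'evy process, started from $x\geq 0$ under $\p_x$. We always assume that
$$
\e_0|X_1|<\infty \qquad\text{and}\qquad \mu:=\e_0[X_1]\geq 0 .
$$
The class of these processes is denoted by $\cL$. The subclass $\cL_-$ consists of the spectrally negative ones, i.e., those with no upward jumps and with non-monotone paths. It contains every Cram\'er--Lundberg model with a nonnegative safety loading, whatever the claim distribution. It also contains the class $\cB$ of Brownian motions with nonnegative drift and positive volatility.

A strategy $\pi$ is given by its cumulative dividends $L$. This process is adapted, nondecreasing and left-continuous, with $L_0=0$ and $L_{t+}-L_t\leq U_t^+$, where $U=X-L$ is the controlled surplus. Nothing is paid after the ruin time $\rt=\inf\{t\geq 0\colon U_t<0\}$. For a fixed discount rate $q>0$, set
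$$
v_\pi(x)=\e_x\left[\int_{[0,\rt]}\rme^{-qt}\,\rmd L_t\right], \qquad v_\ast(x)=\sup_\pi v_\pi(x).
$$
Thus $v_\ast$ is the value of the classical singular problem, in which the model is known and lump sums are allowed. As in \cite{RS}, $\Pi^K$ is the set of strategies such that $\rmd L_t=\ell_t\,\rmd t$ with $0\leq \ell_t\leq KU_t$ before ruin. We write $v_\ast^K=\sup_{\pi\in\Pi^K}v_\pi$.

\begin{defi}[Model-free strategies]
A strategy is model-free if it is given by one non-anticipative functional of the path of $X$, and possibly of an independent random variable, used in all models. Its efficiency on a class $\mathcal{C}$ is
$$
\Eff(\pi;\mathcal{C})=\inf_{\mathcal{C}}\frac{v_\pi(x)}{v_\ast(x)},
$$
where $\inf_{\mathcal{C}}$ runs over all $X\in\mathcal{C}$ and all $x\geq 0$ with $v_\ast(x)>0$.
\end{defi}

A model-free strategy may depend on $q$, and it may estimate the law of $X$ as time goes by. The simplest examples do no estimation. A \emph{payout rule} is a locally Lipschitz function $r\colon[0,\infty)\to[0,\infty)$. It defines a model-free strategy $\pi[r]$ through the equation
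$$
\rmd U_t=\rmd X_t-r(U_t)\,\rmd t,
$$
which has a unique solution, path by path, up to ruin. The rule $r(x)=Kx$ gives the \emph{linear strategy} with rate $K>0$, denoted by $\pi_K$.

\subsection{Main results}

Our first result identifies the payout rules that come with a guarantee.

\begin{theorem}\label{T:main}
Let $r$ be a payout rule, and set $K_1=\inf_{x>0}r(x)/x$ and $K_2=\sup_{x>0}r(x)/x$. Then $\Eff(\pi[r];\cL_-)>0$ if and only if $K_1>0$ and $K_2<\infty$. In that case,
\begin{equation}\label{eq:main}
\frac{2K_1}{5q+7K_1}\min\left\{1,\frac{2q}{q+K_2}\right\}\leq \Eff(\pi[r];\cL_-)\leq\min\left\{\frac{K_1}{q+K_1},\frac{22q}{K_2}\right\}.
\end{equation}
\end{theorem}

In particular, the efficiency of $\pi_K$ on $\cL_-$ is of exact order $\min\{K/q,q/K\}$, so the payout rate should be comparable to the discount rate. The next result compares the linear strategy with a manager who learns the model, and with one who knows it but is subject to the linear bound.

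\begin{theorem}\label{T:sharp}
The following hold:
\begin{itemize}
\item[(i)] The linear strategy with rate $q$ has efficiency at least $1/6$ on $\cL_-$. Every model-free strategy has efficiency at most $1/2$ on $\cL_-$.
\item[(ii)] If $0<K\leq q$, then
$$
\frac13\,\frac{K}{q+K}\leq\Eff(\pi_K;\cL_-)\leq\inf_{\cL_-}\frac{v_\ast^K(x)}{v_\ast(x)}\leq\frac12\,\frac{K}{q+K}.
$$
\item[(iii)] If $0<K\leq q$, then
$$
\Eff(\pi_K;\cB)=\inf_{\cB}\frac{v_\ast^K(x)}{v_\ast(x)}=\frac{K}{q+K}.
$$
\end{itemize}
\end{theorem}

With jumps in both directions, payout rules fail, and a delay repairs the failure. Let $\widetilde\pi_K\in\Pi^K$ be the model-free strategy that pays nothing until time $t_0=(\log 2)/q$ and pays at rate $KU_t$ afterwards.

\begin{theorem}\label{T:general}
The following hold:
\begin{itemize}
\item[(i)] For every payout rule $r$, we have $\Eff(\pi[r];\cL)=0$.
\item[(ii)] For every $K>0$, we have $\Eff(\widetilde\pi_K;\cL)\geq\dfrac1{20}\,\dfrac{K}{q+K}$.
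\end{itemize}
\end{theorem}

\subsection{Related literature}

The value of a linear strategy was computed in \cite{AW} for a Brownian motion. Albrecher and Cani \cite{AC} treated affine strategies with exponential claims and compared them numerically with barrier strategies. The optimality result of \cite{RS} has been extended to concave bounds \cite{LR} and to general diffusions \cite{GMRR}, and capital injections are added in \cite{MFRS}. In these control problems, the model is known and the bound is an assumption. Avanzi, Falden and Steffensen \cite{AFS} obtain affine strategies without a bound, by replacing de Finetti's criterion with a quadratic one. Eisenberg and Kr\"uhner \cite{EK} estimate the suboptimality of simple strategies in a given Brownian model with exponential utility. We are not aware of an earlier guarantee, for one dividend strategy, that is uniform over L\'evy models.

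For a known model in $\cL_-$, barrier and threshold strategies are optimal under conditions on the jumps \cite{APP,Loeffen,KLP}. Without such conditions, several bands may be needed \cite{AM}. Our proofs never identify the optimal strategy. They compare both $v_\pi$ and $v_\ast$ with the expected surplus of a firm that pays no dividends.

The idea that robustness can explain linearity is Carroll's \cite{Carroll}, in contract theory. Our criterion is the worst-case ratio used in prior-independent auction design; see, e.g., \cite{DRY}. No result from these fields is used.

Section~\ref{S:linear} bounds from below the value of a strategy with two-sided linear bounds. Section~\ref{S:verif} contains a verification lemma and the proofs of Theorems~\ref{T:main} and~\ref{T:sharp}. Theorem~\ref{T:general} is proved in Section~\ref{S:delay}, and Section~\ref{S:discussion} is a short discussion. The appendices contain the inequalities for scale functions on which the first two theorems rest, and the construction behind the bound $1/2$.

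\section{Linear control strategies}\label{S:linear}

\subsection{Preliminaries on L\'evy processes}

The facts from fluctuation theory recalled here can be found in \cite[Chapters 6 and 8]{Kyp}. Let $X\in\cL$. We denote by $\Gamma$ its generator and by $\nu$ the L\'evy measure, on $(0,\infty)$, of the sizes of its downward jumps. Set $\tau=\inf\{t\geq0\colon X_t<0\}$ and, for $p>0$, let $\ee_p$ be an independent exponential time with rate $p$. For $x\geq0$, define
$$
m(t,x)=\e_x[X_t;t<\tau]=\e_x[X^+_{t\wedge\tau}], \qquad w_p(x)=\e_x[X_{\ee_p};\ee_p<\tau].
$$
Since $X^+$ is a submartingale, $m$ is nondecreasing in $t$. Hence $w_p(x)\geq x$, and $w_p$ is nonincreasing in $p$. Optional stopping gives $m(t,x)\geq\mu\,\e_x[t\wedge\tau]$. By paying the whole surplus at time $1/q$, we get
\begin{equation}\label{eq:simple}
v_\ast(x)\geq\rme^{-1}m(1/q,x)\geq\frac{\mu}{\rme q}\,\p_x(\tau=\infty).
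\end{equation}

Under $\p_0$, write $X_{\ee_p}=M-I$, where $I=-\inf_{t\leq\ee_p}X_t$. By the Wiener--Hopf factorization, $M$ and $I$ are independent and $M$ has the law of $\sup_{t\leq\ee_p}X_t$. With $S_p(x)=\p_0(I\leq x)=\p_x(\ee_p<\tau)$, it follows that
\begin{equation}\label{eq:WH}
w_p(x)=\e_0[M]\,S_p(x)+\int_0^xS_p(y)\,\rmd y .
\end{equation}

For $\pi\in\Pi^K$, apply the product rule to $\rme^{-qt}U_t$ up to $t\wedge\rt$ and let $t\to\infty$. Since $0\leq U_t\leq X_t$ before ruin, we obtain
\begin{equation}\label{eq:balance}
\e_x\left[\int_0^{\rt}\rme^{-qt}(\ell_t+qU_t)\,\rmd t\right]=x+\frac{\mu}{q}\,\e_x\left[1-\rme^{-q\rt}\right]+\e_x\left[\rme^{-q\rt}|U_{\rt}|;\rt<\infty\right].
\end{equation}
The value $v_\pi(x)$ is at most $K/(q+K)$ times this quantity, with equality for $\pi=\pi_K$.

For the rest of this section, let $X\in\cL_-$. Its Laplace exponent $\psi(\theta)=\log\e_0[\rme^{\theta X_1}]$ is convex and increasing on $[0,\infty)$, with inverse $\Phi$. For $p\geq0$, the scale function $W^{(p)}$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-p)$ for $\theta>\Phi(p)$. It is log-concave on $(0,\infty)$, and hence locally absolutely continuous on $[0,\infty)$. We have $W^{(p)}(0)>0$ if and only if $X$ has bounded variation.

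For $p>0$, we have $\e_0[M]=1/\Phi(p)$ and $S_p(x)=pW^{(p)}(x)/\Phi(p)-p\int_0^xW^{(p)}(y)\,\rmd y$. Extend all functions on $[0,\infty)$ by zero, and set $j(x)=x^+$. Then \eqref{eq:WH} becomes
\begin{equation}\label{eq:w}
w_p=\frac{p}{\Phi(p)^2}\,W^{(p)}-p\,W^{(p)}\ast j .
\end{equation}
Both $S_p$ and $p/\Phi(p)$ are nondecreasing in $p$, and by \eqref{eq:WH} so is $pw_p$. Therefore
\begin{equation}\label{eq:rates}
w_p\geq\min\{1,2q/p\}\,w_{2q}, \qquad p>0 .
\end{equation}

The following inequalities hold with no assumption on the shape of $\nu$. They are proved in Appendix~\ref{an:scale}.

\begin{lemma}\label{L:key}
Let $X\in\cL_-$ and $p>0$. For almost every $a>0$:
\begin{itemize}
\item[(i)] $w_p'(a)\geq\frac25$ and $\frac{2p}{\Phi(2p)^2}W^{(p)\prime}(a)\geq\frac25$;
\item[(ii)] $a\,w_p'(a)\leq w_p(a)+\frac25a$;
\item[(iii)] if $w_p(a)\geq2a$, then $a\,w_p'(a)\leq w_p(a)$.
\end{itemize}
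\end{lemma}

Scale functions need not be smooth, so we will mollify them. Fix a smooth probability density $\varphi$ supported in $(0,1)$, and set $\varphi_\eps(x)=\varphi(x/\eps)/\eps$ and $f^\eps=f\ast\varphi_\eps$. Comparing Laplace transforms shows that
\begin{equation}\label{eq:fund}
(\Gamma-p)(W^{(p)})^\eps=\varphi_\eps \quad\text{on }\reals, \qquad p\geq0 .
\end{equation}

\subsection{Value function under two-sided linear bounds}

Part (ii) of Lemma~\ref{L:key} says that a drift $-Kx$ costs little more than raising the discount rate by $K$. This leads to the following bound, which does not require the strategy to be Markovian.

\begin{proposition}\label{P:lower}
Let $X\in\cL_-$ and $0<K_1\leq K_2<\infty$. If $\rmd L_t=\ell_t\,\rmd t$ with $K_1U_t\leq\ell_t\leq K_2U_t$ before ruin, then
$$
v_\pi(x)\geq\frac{5K_1}{5q+7K_1}\,w_{q+K_2}(x), \qquad x\geq0 .
$$
\end{proposition}

\begin{proof}
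Set $p=q+K_2$, $w=w_p$ and $\alpha=5K_1/(5q+7K_1)$. By \eqref{eq:w} and \eqref{eq:fund}, we have $(\Gamma-p)w^\eps\geq-pj^\eps$. Moreover, $(w^\eps)'(y)=\int\varphi_\eps(y-z)\,w(\rmd z)$, where $w(\rmd z)$ has density $w'$ on $(0,\infty)$ and possibly an atom at zero. Writing $y=z+(y-z)$ and using Lemma~\ref{L:key}(ii), we get, for $y\geq0$,
$$
y\,(w^\eps)'(y)\leq w^\eps(y)+\tfrac25j^\eps(y)+\delta_\eps(y), \qquad \delta_\eps(y):=\|\varphi\|_\infty\bigl(w(y)-w(y-\eps)\bigr)\ind_{\{y>0\}} .
$$
By \eqref{eq:WH}, the functions $\delta_\eps$, $\eps\leq1$, are uniformly bounded. They tend to zero pointwise. Since $w^\eps\geq j^\eps$ and $j^\eps(y)\leq y$, for all $k\in[K_1,K_2]$ and $y\geq0$ we have
\begin{align*}
(\Gamma-q)w^\eps(y)-ky\,(w^\eps)'(y)&\geq(K_2-k)w^\eps(y)-\left(p+\tfrac25k\right)j^\eps(y)-K_2\delta_\eps(y)\\
&\geq-\left(q+\tfrac75k\right)y-K_2\delta_\eps(y)\geq-\frac{ky}{\alpha}-K_2\delta_\eps(y).
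\end{align*}
The function $w^\eps$ vanishes on $(-\infty,0]$ and has bounded first and second derivatives. For $h>0$, apply It\^o's formula to $\rme^{-qt}w^\eps(U_t)$ between $h\wedge\rt$ and $t\wedge\rt$, and let $t\to\infty$. This gives
$$
\rme^{-qh}\,\e_x[w^\eps(U_h);h<\rt]\leq\frac{v_\pi(x)}{\alpha}+K_2\,\e_x\left[\int_0^{\rt}\rme^{-qt}\delta_\eps(U_t)\,\rmd t\right].
$$
Letting $\eps\to0$, we find $v_\pi(x)\geq\alpha\rme^{-qh}\,\e_x[w(U_h);h<\rt,U_h>0]$.

If $x>0$, let $h\to0$ and use Fatou's lemma. If $x=0$, there is nothing to prove unless $w(0)>0$, i.e., unless $X$ has bounded variation. In that case $X_h/h$ has a positive limit as $h\to0$, while $L_h\leq K_2\int_0^hX_t^+\,\rmd t=O(h^2)$. So $U_h>0$ for all small $h>0$, almost surely, and we conclude in the same way.
\end{proof}

\section{Verification lemma and proofs of Theorems~\ref{T:main} and~\ref{T:sharp}}\label{S:verif}

In this section, $X\in\cL_-$. We start from the usual verification inequality. Let $F\in C^2(\reals)$ be nonnegative and vanish near $-\infty$, with $F'\geq\gamma>0$ and $(\Gamma-q)F\leq0$ on $[0,\infty)$. For any strategy, set $A_t=\{U_u\geq0\text{ for all }u\leq t\}$. It\^o's formula, localization and Fatou's lemma give, for $0\leq s\leq t$,
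\begin{equation}\label{eq:verif}
\gamma\,\e_x\left[\int_{[s,t)}\rme^{-qu}\,\rmd L_u\right]+\rme^{-qt}\,\e_x[F(U_t);A_t]\leq\rme^{-qs}\,\e_x[F(U_s);A_s].
\end{equation}
In particular, $\gamma v_\ast\leq F$. Inequality \eqref{eq:verif} also holds when $q=0$.

We need a version in which the sign condition on $\Gamma-q$ may fail near the origin.

\begin{lemma}\label{L:verif}
Let $f=cW^{(q)}+W^{(q)}\ast g$, where $c>0$ and $g$ is continuous on $[0,\infty)$. Assume that $g>0$ on $(0,x_1)$ and $g\leq0$ on $(x_1,\infty)$, for some $x_1\in[0,\infty)$. If $f'\geq\gamma$ and $cW^{(q)\prime}\geq\gamma$ almost everywhere on $(0,\infty)$, where $\gamma>0$, then $\gamma v_\ast\leq f$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Set $f_1(y)=c(W^{(q)})^\eps(y+\eps)$ and $f_2(y)=f^\eps(y+\eps)$. Both functions are smooth and nonnegative, with slope at least $\gamma$ on $[0,\infty)$. By \eqref{eq:fund}, $(\Gamma-q)f_1=0$ on $[0,\infty)$ and $(\Gamma-q)f_2\leq0$ on $[x_1,\infty)$. Since $f>cW^{(q)}$ on $(0,x_1]$, we have $f_1\leq f_2$ on $[0,x_1)$ when $\eps$ is small.

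Choose a convex function $\chi\in C^2(\reals)$ that vanishes on $(-\infty,0]$ and satisfies $0\leq\chi'\leq1$ and $\chi(u)\geq u-\eps$. Set
$$
F=f_1-\chi(f_1-f_2), \qquad \beta=\chi'(f_1-f_2).
$$
Then $0\leq F\leq f_2+\eps$, and $\beta=0$ on $[0,x_1)$. On $[0,\infty)$, we have $F'=(1-\beta)f_1'+\beta f_2'\geq\gamma$ and
$$
\Gamma F\leq(1-\beta)\Gamma f_1+\beta\,\Gamma f_2\leq q\bigl(f_1-\beta(f_1-f_2)\bigr)\leq qF .
$$
The first inequality uses the convexity of $\chi$, and the last one uses $\chi(u)\leq u\chi'(u)$. Hence $\gamma v_\ast\leq f_2+\eps$, and it remains to let $\eps\to0$.
\end{proof}

\begin{proposition}\label{P:upper}
If $X\in\cL_-$, then $v_\ast\leq\frac52w_{2q}$.
\end{proposition}

\begin{proof}
Set $w=w_{2q}$ and $c=2q/\Phi(2q)^2$. By \eqref{eq:w}, the Laplace transform of $w$ is $(c-2q\theta^{-2})/(\psi(\theta)-2q)$. It follows that
$$
w=cW^{(q)}+W^{(q)}\ast g, \qquad g(x)=q\,(w(x)-2x).
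$$
By Lemma~\ref{L:key}(iii), the locally absolutely continuous function $\max\{w(x)/x,2\}$ is nonincreasing on $(0,\infty)$. Also, $w(x)\leq x+1/\Phi(2q)$ by \eqref{eq:WH}. Thus $\{x>0\colon g(x)>0\}=(0,x_1)$ for some finite $x_1\geq0$. By Lemma~\ref{L:key}(i), with $p=2q$ and with $p=q$, we can apply Lemma~\ref{L:verif} with $\gamma=2/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
If $K_1>0$ and $K_2<\infty$, the lower bound in \eqref{eq:main} follows from Proposition~\ref{P:lower}, inequality \eqref{eq:rates} and Proposition~\ref{P:upper}.

Now let $r$ be arbitrary, and fix $b>0$ with $c:=r(b)>0$. Consider the Cram\'er--Lundberg model with premium rate $c$ and claims of a fixed size $b'>b$, arriving at rate $\lambda\leq c/b'$. Started from $b$, the controlled surplus stays at $b$ until the first claim, which causes ruin. So $v_{\pi[r]}(b)=c/(q+\lambda)$.

Paying $b$ at once, and then all premiums, shows that $v_\ast(b)\geq b+c/(q+\lambda)$. Letting $\lambda\to0$, we get
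$$
\Eff(\pi[r];\cL_-)\leq\frac{r(b)}{qb+r(b)} .
$$
If instead $\lambda=c/(2b')$, then $v_{\pi[r]}(b)\leq2b'$, $\mu=c/2$ and $\p_b(\tau=\infty)\geq\p_0(\tau=\infty)=\mu/c=1/2$. By \eqref{eq:simple}, $v_\ast(b)\geq c/(4\rme q)$. Letting $b'\downarrow b$, we get
$$
\Eff(\pi[r];\cL_-)\leq\frac{8\rme qb}{r(b)}\leq\frac{22qb}{r(b)} .
$$
If $r\equiv0$, the efficiency is zero. Otherwise, by continuity, $K_1$ and $K_2$ are the infimum and the supremum of $r(b)/b$ over $\{b>0\colon r(b)>0\}$. This proves the upper bound in \eqref{eq:main}. It also shows that the efficiency is zero if $K_1=0$ or $K_2=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
Write $\kappa=K/(q+K)$. The lower bounds in (i) and (ii) follow from \eqref{eq:main}, because $2K/(5q+7K)\geq\kappa/3$ for $K\leq q$. The upper bound in (i) is proved in Appendix~\ref{an:learning}.

For the upper bound in (ii), take $x=0$ and $X_t=\lambda t-N_{\lambda t}$, where $N$ is a standard Poisson process. Then $v_\ast(0)\geq\lambda/(q+\lambda)$, which tends to $1$ as $\lambda\to\infty$. By \eqref{eq:balance}, $v_\pi(0)\leq\kappa\,\e_0|U_{\rt}|$ for all $\pi\in\Pi^K$. Change time so that $X_t=t-N_t$ and the bound becomes $\ell_t\leq KU_t/\lambda$. Almost surely, $\tau$ is finite and $X$ is strictly positive at its jump times before $\tau$. Ruin can only occur at a jump, and $L_\tau\leq K\tau^2/\lambda$. So $\rt=\tau$ and $|U_{\rt}|\leq|X_\tau|+K\tau^2/\lambda$ once $\lambda$ exceeds a random level that does not depend on $\pi$. We always have $|U_{\rt}|\leq1$. Finally, the deficit $|X_\tau|$ from zero capital has the integrated tail distribution of the claims, which here is uniform on $(0,1)$. Hence $\limsup_{\lambda\to\infty}v_\ast^K(0)\leq\kappa/2$.

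We turn to (iii). If $\mu=0$, then $v_\ast(x)=x$, and \eqref{eq:balance} gives $v_{\pi_K}(x)=v_\ast^K(x)=\kappa x$. It remains to show that $f:=v_{\pi_K}/\kappa\geq v_\ast$ when $\mu>0$. By scaling time and space, we may assume that $q=1$, $\Gamma f=f''+\mu f'$ and $K\leq1$. By \eqref{eq:balance} and the first-passage formula for the Ornstein--Uhlenbeck process (see \cite[Section 2.1]{RS}),
$$
f(x)=x+\mu\int_0^\infty(1-\rme^{-xt})\,\omega(t)\,\rmd t,
$$
where $\omega$ is the probability density proportional to $t^{1/K-1}\rme^{-(t-\mu)^2/(2K)}\ind_{\{t>0\}}$. Thus $f'$ decreases strictly to $1$. As $K\leq1$, we have $\omega(\mu+u)\geq\omega(\mu-u)$ for $u>0$. So the mean of $\omega$ is at least $\mu$, and $f'(0)\geq1+\mu^2$.

The function $f$ solves $(\Gamma-1)f=g$ with $g(x)=Kx(f'(x)-1/\kappa)$. Hence $f=f'(0)W^{(1)}+W^{(1)}\ast g$, and $g$ has the signs required in Lemma~\ref{L:verif}. Let $b>1$ solve $b-1/b=\mu$, and set $B=b^2$. The weighted arithmetic-geometric mean inequality, followed by Bernoulli's inequality, gives
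$$
W^{(1)\prime}(x)=\frac{B}{B+1}\cdot\frac{\rme^{x/b}}{B}+\frac1{B+1}\cdot B\rme^{-bx}\geq B^{-\frac{B-1}{B+1}}\geq\left(1+\frac{(B-1)^2}{B+1}\right)^{-1}\geq\frac1{1+\mu^2},
$$
since $\mu^2=(B-1)^2/B$. Lemma~\ref{L:verif} therefore applies with $\gamma=1$.
\end{proof}

\section{Delayed linear control strategies and proof of Theorem~\ref{T:general}}\label{S:delay}

With upward jumps, scale functions are no longer available. The following bound replaces Proposition~\ref{P:upper}.

\begin{proposition}\label{P:general}
If $X\in\cL$, then $v_\ast\leq5w_q$.
\end{proposition}

\begin{proof}
Fix a strategy and set $\zeta=\rt\wedge\ee_q$, so that $v_\pi(x)=\e_x[L_{\zeta+}]$. If $U_\zeta\geq0$, then $L_{\zeta+}\leq X_\zeta$. If $U_\zeta<0$, then $\zeta>0$ and $L_{\zeta+}=L_\zeta\leq X_{\zeta-}$. Since $\rt\leq\tau$, in both cases
\begin{equation}\label{eq:pathwise}
L_{\zeta+}\leq x+2X_\zeta^++\Sigma, \qquad \Sigma:=\sum_{0<t\leq\tau\wedge\ee_q}\left(X_{t-}-x-2X_t^+\right)^+ .
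\end{equation}
We know that $x\leq w_q(x)$, and optional stopping gives $\e_x[X_\zeta^+]\leq w_q(x)$.

Only downward jumps contribute to $\Sigma$. Use the variables $M$ and $I$ of Section~\ref{S:linear} with $p=q$. On $\{I\leq x\}$, the position $x+M-I$ at time $\ee_q$ lies between $M$ and $x+M$. Hence the compensation formula and independence give
$$
\e_x[\Sigma]\leq\frac{S_q(x)}{q}\int\e_0\left[\left(M-2(M-z)^+\right)^+\right]\nu(\rmd z).
$$
Let $G$ be the distribution function of $M$. The strong Markov property at the first passage above $u$ shows that $G(u+u')\leq G(u)+G(u')$ for $u,u'\geq0$. Since $(M-2(M-z)^+)^+=(z-|M-z|)^+$, the integrand is at most
$$
\int_0^z\bigl(G(z+u)-G(z-u)\bigr)\,\rmd u\leq2\int_0^zG(u)\,\rmd u=2\,\e_0\left[(z-M)^+\right].
$$
By the compensation formula again, $q^{-1}\int\e_0[(z-M)^+]\,\nu(\rmd z)$ is the expected total size of the jumps of the running infimum of $X$ before $\ee_q$. It is therefore at most $\e_0[I]=\e_0[M]-\mu/q\leq\e_0[M]$. By \eqref{eq:WH}, we conclude that $\e_x[\Sigma]\leq2S_q(x)\,\e_0[M]\leq2w_q(x)$. Taking expectations in \eqref{eq:pathwise} completes the proof.
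\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:general}(ii)]
By \eqref{eq:balance}, $v_{\pi_K}(y)\geq Ky/(q+K)$ for all $y\geq0$. The Markov property at $t_0$ then gives
\begin{equation}\label{eq:delay}
v_{\widetilde\pi_K}(x)\geq\frac12\,\frac{K}{q+K}\,m(t_0,x).
\end{equation}
Harris' inequality states that nondecreasing functions of independent random variables are positively correlated. Applying it to the increments of $X$ on dyadic partitions of $[0,t_0]$, and passing to the limit, we get
$$
\p_x(\tau>t_0)\,\e_0[X_{t_0}^+]\leq\e_x\left[(X_{t_0}-x)^+;\inf_{t\leq t_0}X_t\geq0\right]\leq m(t_0,x).
$$
Since $m(t_0,y)\leq y+\e_0[X_{t_0}^+]$, the Markov property gives, for $n\geq1$,
$$
m((n+1)t_0,x)\leq m(nt_0,x)+\p_x(\tau>nt_0)\,\e_0[X_{t_0}^+]\leq m(nt_0,x)+m(t_0,x).
$$
As $m$ is nondecreasing in time, it follows that
$$
w_q(x)\leq\sum_{n\geq1}2^{-n}m(nt_0,x)\leq m(t_0,x)\sum_{n\geq1}n2^{-n}=2m(t_0,x).
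$$
Combine this with \eqref{eq:delay} and Proposition~\ref{P:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:general}(i)]
By Theorem~\ref{T:main}, we may assume that $r(y)\geq K_1y$ with $K_1>0$. We superpose random walks on $n$ scales, so that the rule loses a fixed proportion of the survival probability on each scale.

Let $Y^1,\dots,Y^n$ be independent continuous-time random walks started from zero, which jump at rate one, by $+1$ with probability $2/3$ and by $-1$ otherwise. Let $J_k$ be the first jump time of $Y^k$, and set $R_k=\inf\{t\geq J_k\colon Y^k_t\leq0\}$. Each walk stays nonnegative forever with probability $1/2$, whereas $\p(R_k=\infty)=1/3$. Fix $x\geq0$ and, for $a,\lambda>1$, define
$$
X_t=x+\sum_{k=1}^na^kY^k_{\lambda_kt}, \qquad \lambda_k=\lambda^{n+1-k}.
$$
Then $X\in\cL$, and $v_\ast(x)\geq2^{-n}\mu/(\rme q)$ by \eqref{eq:simple}. Let $\pi=\pi[r]$. The dividends never exceed $x$ plus the sum of the upward jumps, and this sum grows at mean rate $2\mu$. Thus
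\begin{equation}\label{eq:walks}
v_\pi(x)\leq x+2\mu\,\e_x[\rt\wedge\ee_q]=x+\frac{2\mu}{q}\,\p_x(\rt>\ee_q).
\end{equation}

Let $\Omega_0$ be the event that, for each $k$ with $R_k<\infty$, the time $R_k/\lambda_k$ is smaller than $\ee_q$ and than $J_i/\lambda_i$ for all $i>k$. Fix $\lambda$ so large that $\p(\Omega_0)\geq1-3^{-n}$. Take an outcome in $\Omega_0$ with some $R_k<\infty$, and set $T=R_k/\lambda_k$. On $[0,T]$, we have $|X_t-a^kY^k_{\lambda_kt}|\leq Ca^{k-1}$, where $C$ is random but does not depend on $a$.

Suppose that $a>C$ and $\rt>T$. Then $Y^k_{R_k}=0$, so $R_k>J_k$ and $L_T\leq X_T\leq Ca^{k-1}$. Consequently $U_t\geq a^k-2Ca^{k-1}$ on $[J_k/\lambda_k,T)$, and
$$
Ca^{k-1}\geq L_T\geq K_1\left(a^k-2Ca^{k-1}\right)\frac{R_k-J_k}{\lambda_k}.
$$
This is impossible for large $a$. Hence $\rt\leq T<\ee_q$ for all large $a$, and so $\limsup_{a\to\infty}\p_x(\rt>\ee_q)\leq2\cdot3^{-n}$. Since $\mu\to\infty$ with $a$, \eqref{eq:walks} gives $\Eff(\pi;\cL)\leq4\rme\,(2/3)^n$. Finally, let $n\to\infty$.
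\end{proof}

\section{Discussion}\label{S:discussion}

The strategies that are optimal in known models have no model-free guarantee when their parameters are held fixed. Suppose that a strategy pays nothing below a fixed level $b>0$, as do a barrier strategy and the delayed linear strategy of \cite{RS}. In a model from $\cL_-$, its value at $b/2$ is at most $\rme^{-\Phi(q)b/2}(b+1/\Phi(q))$. This tends to zero when the increments of $X$ are scaled down, while $v_\ast(b/2)\geq b/2$. A strategy with a bounded rate has a bounded value, while $v_\ast(x)\geq x$. In both cases the efficiency is zero. This is why the delay in Theorem~\ref{T:general} is a time and not a level: the discount rate provides a unit of time, but nothing provides a unit of money.

The assumption $\mu\geq0$ cannot be dropped. For a Brownian motion whose drift tends to $-\infty$, the value of any payout rule tends to zero, while $v_\ast(x)\geq x$.

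The constant in Theorem~\ref{T:sharp}(iii) is exact. We do not claim that the others are. In particular, we have only located the best model-free guarantee on $\cL_-$ between $1/6$ and $1/2$, and we do not know whether the best payout rule is exactly linear.

\appendix

\section{Scale functions and analytical properties}\label{an:scale}

We prove Lemma~\ref{L:key}. Write $W=W^{(p)}$, $w=w_p$ and $\Phi=\Phi(p)$. Fix a point $a>0$ at which $W$ is differentiable, and set $D=W(a)/W'(a)$. By log-concavity,
$$
\Lambda(\rmd z)=D\,W(\rmd z)-W(z)\,\rmd z
$$
is a nonnegative measure on $[0,a]$. It includes the atom $DW(0)$ at zero.

\subsection{A drawdown identity}

Under $\p_0$, let $T$ be the first time at which the drawdown $\sup_{u\leq t}X_u-X_t$ exceeds $a$. This time is finite. Let $Y\geq a$ be the drawdown at time $T$. The joint Laplace transform of $(T,Y)$ is given in \cite[Theorem 1]{AKP}; see also \cite[Theorem 8.10]{Kyp}. For $\theta\geq0$, it reads
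$$
\e_0\left[\rme^{-pT-\theta Y}\right]=(1-\theta D)\left(1+(p-\psi(\theta))\int_0^a\rme^{-\theta z}W(z)\,\rmd z\right)-D\,(p-\psi(\theta))\,\rme^{-\theta a}W(a).
$$
After an integration by parts, this becomes
\begin{equation}\label{eq:drawdown}
\e_0\left[\rme^{-pT-\theta Y}\right]=1-\theta D+(\psi(\theta)-p)\int_{[0,a]}\rme^{-\theta z}\,\Lambda(\rmd z).
\end{equation}
Introduce the dimensionless quantities
$$
\rho=\e_0\left[\rme^{-pT}\right], \qquad Q=pDW(a), \qquad y=\Phi D, \qquad s=a/D, \qquad t=\Phi a=sy .
$$

Taking $\theta=0$ in \eqref{eq:drawdown} gives $1-\rho=p\Lambda([0,a])=Q-p\int_0^aW(z)\,\rmd z$. By log-concavity, $W(z)\leq W(a)\rme^{-(a-z)/D}$. Therefore
\begin{equation}\label{eq:Q}
1-\rho\leq Q\leq(1-\rho)\rme^s .
\end{equation}
Taking $\theta=\Phi$ gives
\begin{equation}\label{eq:y}
0<1-y=\e_0\left[\rme^{-pT-\Phi Y}\right]\leq\rho\,\rme^{-t}.
\end{equation}
Differentiating \eqref{eq:drawdown} at $\theta=0+$, and using $\psi'(0+)=\mu\geq0$, gives
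\begin{equation}\label{eq:mean}
\e_0\left[\rme^{-pT}Y\right]+p\int_{[0,a]}z\,\Lambda(\rmd z)\leq D .
\end{equation}
In particular, $\rho\leq1/s$. Finally, the formulas for $S_p$ and $w$ in Section~\ref{S:linear} yield
\begin{equation}\label{eq:slope}
S_p(a)=1-\rho+Q\,\frac{1-y}{y}, \qquad w'(a)=1-\rho+Q\,\frac{1-y^2}{y^2}.
\end{equation}

\subsection{Proof of (i)}

Let $n\in\{1,2\}$, $\theta=\Phi(np)$ and $\xi=\theta D/\rho$. By \eqref{eq:mean} and Jensen's inequality, the left-hand side of \eqref{eq:drawdown} is at least $\rho\rme^{-\xi}$. The right-hand side is at most $1-\rho\xi+(n-1)(1-\rho)$. With $h(\xi)=\xi-1+\rme^{-\xi}$, this says that $(1-\rho)/\rho\geq h(\xi)/n$. Hence
\begin{equation}\label{eq:jensen}
\frac{n(1-\rho)}{(\theta D)^2}=\frac{n}{\xi^2}\,\frac{1-\rho}{\rho}\left(1+\frac{1-\rho}{\rho}\right)\geq\frac{h(\xi)+h(\xi)^2/2}{\xi^2}.
\end{equation}
Since $h(\xi)\leq\xi^2/2$, the derivative of $h+h^2/2$ satisfies
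$$
(1+h(\xi))\,h'(\xi)=\xi-\rme^{-\xi}h(\xi)\geq\left(1-\frac1{2\rme}\right)\xi\geq\frac45\,\xi .
$$
So the right-hand side of \eqref{eq:jensen} is at least $2/5$. By \eqref{eq:Q} and \eqref{eq:slope},
\begin{equation}\label{eq:two}
w'(a)\geq\frac{1-\rho}{y^2} \qquad\text{and}\qquad \frac{np}{\theta^2}\,W'(a)=\frac{nQ}{(\theta D)^2}\geq\frac{n(1-\rho)}{(\theta D)^2}.
\end{equation}
The cases $n=1$ and $n=2$ give the two inequalities in (i).

\subsection{Proof of (ii) and (iii)}

By \eqref{eq:w}, and then by \eqref{eq:mean} and $Y\geq a$,
$$
w(a)-Dw'(a)=p\int_{[0,a]}(a-z)\,\Lambda(\rmd z)\geq(a-D)^+ .
$$
If $D\geq a$, then $aw'(a)\leq w(a)$ and both claims hold. So assume that $s>1$. Then
$$
aw'(a)-w(a)\leq(a-D)(w'(a)-1).
$$
Since $S_p(a)\leq1$, \eqref{eq:slope} gives $Q(1-y)/y\leq\rho$, and hence $w'(a)-1\leq\rho/y\leq1/t$. Multiplying \eqref{eq:y} by $s$ gives $s\leq t+\rme^{-t}\leq1+t^2/2$. Therefore
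$$
\frac{aw'(a)-w(a)}{a}\leq\frac{1-1/s}{t}\leq\frac{t}{2+t^2}\leq\frac1{\sqrt8}<\frac25,
$$
which proves (ii).

For (iii), assume also that $w(a)\geq2a$. It suffices to show that $w'(a)\leq2$. Note that $t\leq1$, because $w(a)\leq a+1/\Phi$.

Suppose first that $y\leq7/10$. By \eqref{eq:Q}, \eqref{eq:y} and \eqref{eq:slope},
$$
w'(a)\leq\left(1-(1-y)\rme^{sy}\right)\left(1+\rme^s\,\frac{1-y^2}{y^2}\right).
$$
The concave function $y+\log(1-y^2)$ is nonnegative at $0$ and at $7/10$, so $(1-y^2)\rme^y\geq1$. For fixed $y$, it follows that both $1-(1-y)\rme^{sy}$ and its product with $\rme^s$ are nonincreasing in $s\geq1$. We may thus replace $s$ by $1$. Moreover,
$$
1-(1-y)\rme^y=\sum_{k\geq2}\frac{k-1}{k!}\,y^k\leq\frac{y^2(1+y)}2 .
$$
Using $\rme<3$, we obtain $w'(a)\leq(1+y)(3-2y^2)/2$. This is less than $2$, because $2y^3+2y^2-3y+1\geq2y^2-\frac32y+\frac12>0$.

Suppose now that $y>7/10$. Then $s-t=t(1/y-1)\leq3/7$, so
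$$
\rme^{s-t}\,\frac{1+y}{y^2}\leq\frac{170}{49}\,\rme^{3/7}<\frac{27}5 .
$$
By \eqref{eq:Q}, \eqref{eq:y} and \eqref{eq:slope} again,
$$
w'(a)-1\leq\frac{27}5\,\rho(1-\rho)-\rho\leq\frac{121}{135}<1 .
$$
This completes the proof of Lemma~\ref{L:key}.

\subsection{The case of zero mean}

Assume that $\mu=0$ and $V:=\e_0[X_1^2]<\infty$. We claim that
\begin{equation}\label{eq:critical}
V\,W^{(0)}(x)\geq2x \quad\text{for }x\geq0, \qquad V\,W^{(0)\prime}\geq1 \quad\text{almost everywhere on }(0,\infty).
\end{equation}
As $p\to0$, we have $\Phi\to0$, $p/\Phi^2\to V/2$ and $W^{(p)}\to W^{(0)}$. The first inequality follows from $x\leq w_p(x)\leq pW^{(p)}(x)/\Phi^2$. For the second one, take $n=1$ above. For fixed $a$, we have $\rho\to1$, and $y\to0$ by \eqref{eq:y}, so $\xi=y/\rho\to0$. By \eqref{eq:jensen} and \eqref{eq:two}, $\liminf W^{(p)\prime}(a)\geq1/V$ for almost every $a$, along any sequence $p\to0$. Integrate over an interval and use Fatou's lemma.

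\section{An upper bound for all model-free strategies}\label{an:learning}

We prove that $\Eff(\pi;\cL_-)\leq1/2$ for every model-free strategy $\pi$. As in lower bounds for statistical estimation, we use models that cannot be told apart until it is too late.

Fix $n\geq1$ and $\eps\in(0,1/2)$, and let $x=0$. We construct Cram\'er--Lundberg models $k=0,\dots,n$, with premium rate one, zero mean and bounded claims, together with times $0=T_0<T_1<\dots<T_n$. In model $k$, we write $\nu_k$ for the L\'evy measure, $V_k=\int z^2\nu_k(\rmd z)$ for the variance, $W_k$ for the scale function $W^{(0)}$, and $\p^k$ for the law. Recall that $W_k=1+\overline\nu_k\ast W_k$ on $[0,\infty)$, where $\overline\nu_k$ is the tail of $\nu_k$. For a model-free strategy, set
$$
H_k=\e^k\left[W_k(U_{T_k});A_{T_k}\right],
$$
where $A_t$ is the survival event of Section~\ref{S:verif}. We first work without discounting. Let $\nu_0$ be the unit mass at $1$, so that $H_0=1$.

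\subsection{Construction of the models}

Given model $k-1$ and $T_{k-1}$, let $\nu_k$ be the sum of $(1-\eta)\nu_{k-1}$ and a mass $\eta/a$ at a point $a$ larger than all earlier claim sizes. The mean remains zero. We choose $\eta$, $a$ and $T_k$ in this order.

As $\eta\to0$, $\nu_k\to\nu_{k-1}$ in total variation, uniformly in $a$. Thus $W_k\to W_{k-1}$ locally uniformly, and $\p^k\to\p^{k-1}$ in total variation on bounded time intervals. Since $U_t\leq t$, we can fix $\eta\in(0,1)$ such that, for all $a$ and all model-free strategies,
\begin{equation}\label{eq:close}
\e^k\left[W_k(U_{T_{k-1}});A_{T_{k-1}}\right]\leq H_{k-1}+\eps .
\end{equation}

Without the claims of size $a$, the surplus has mean drift $\eta$ and survives forever with probability $\eta$. Suppose that dividends are paid at the constant rate $(1-\eps/3)\eta$ after a time $R$. By the law of large numbers, this survival probability remains at least $(1-\eps/3)\eta$ if $R$ is large. The first claim of size $a$ arrives at an independent exponential time with mean $a/\eta$. In model $k$, the expected total dividends of this strategy are therefore at least
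$$
(1-\eps/3)^2\,\eta a\,\rme^{-R\eta/a}.
$$
Since $V_k\sim\eta a$ as $a\to\infty$, we can fix $a$ such that this quantity is at least $(1-\eps)V_k$, and such that $T_{k-1}\leq\eps V_k$.

Finally, ruin is certain in model $k$, so we can fix $T_k>T_{k-1}$ with $a\,\p^k(\tau\geq T_k)\leq\eps V_k$.

\subsection{The bound}

Take any model-free strategy, and split its dividends in model $k$ into three periods. First, $L_{T_{k-1}}\leq T_{k-1}\leq\eps V_k$.

Second, by \eqref{eq:fund} and \eqref{eq:critical}, we can apply \eqref{eq:verif} with $q=0$, $\gamma=1/V_k$ and $F=(W_k)^\delta(\cdot+\delta)$. Let $\delta\to0$. On $[0,T_k]$, this gives $H_k\leq1$. On $[T_{k-1},T_k]$, together with \eqref{eq:close}, it gives
$$
\e^k\left[L_{T_k}-L_{T_{k-1}}\right]\leq V_k\,(H_{k-1}-H_k+\eps).
$$

Third, the expected total dividends from a level $u$ are at most $u+a$, because $X$ is a martingale and the deficit at ruin is at most $a$. By \eqref{eq:critical},
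$$
\e^k\left[L_\infty-L_{T_k}\right]\leq\e^k\left[U_{T_k}+a;A_{T_k}\right]\leq V_k\left(\tfrac12H_k+\eps\right).
$$

Adding the three bounds and averaging over $k$, we find
$$
\frac1n\sum_{k=1}^n\frac{\e^k[L_\infty]}{V_k}\leq\frac1n\sum_{k=1}^n\left(H_{k-1}-H_k+\frac12+3\eps\right)\leq\frac12+\frac1n+3\eps .
$$
This holds for all model-free strategies, so it still holds after time is sped up by a common factor in the $n$ models. If this factor is large enough, the discounted optimal value in model $k$ satisfies $v_\ast(0)\geq(1-2\eps)V_k$ for each $k\geq1$, by monotone convergence. Since $v_\pi(0)\leq\e^k[L_\infty]$, we conclude that
$$
\Eff(\pi;\cL_-)\leq\frac{1/2+1/n+3\eps}{1-2\eps}.
$$
Letting $\eps\to0$ and $n\to\infty$ completes the proof of Theorem~\ref{T:sharp}(i).

\end{document}
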